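# Four Times the Unpaired Data Halves the Number of Pairs: The Minimax Rate of Semi-supervised Inverse Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised domain translation learns a coupling from $P$ matched pairs and $n\gg P$ samples of each marginal. Persiianov et al. (2024) cast this task as inverse entropic optimal transport (EOT) and asked how much each type of data contributes. We answer this question in the minimax sense, up to logarithmic factors. Suppose that the plan has density at most $M$ with respect to the product of its marginals, and that its cost is one of $2^d$ candidates. Over arbitrary spaces, costs, marginals and regularization strengths, the minimax risk for this density is
$$1\wedge\left[\frac dP+\min\left\{\frac MP,\ \Big(\frac{M^3}{P^2n}\Big)^{1/4},\ \Big(\frac{M^3}{n}\Big)^{1/2}\right\}\right].$$
The two types of data therefore trade off along the curve $P^2n\approx M^3$, and together they can succeed where each fails alone. The main tool is a covering theorem for approximate Sinkhorn scalings whose constants do not depend on the cost.

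## 1. Introduction

Matched pairs $(x,y)\sim\pi^*$ are expensive, while samples of the marginals $\pi^*_x,\pi^*_y$ are cheap. Persiianov et al. (2024) observed that, for a Gibbs model, the conditional log-likelihood splits into one paired term and two marginal terms. Their objective, EBiEOT, is equivalent to inverse EOT. They asked which type of data matters most and studied the question experimentally.

The population picture suggests a simple answer: pairs determine the cost, and marginals determine the potentials. With finite samples this division is suboptimal. Small errors in the marginals can accumulate along long chains and change the plan substantially, and a few pairs can correct them. This leads to the question: *how many unpaired samples does it take to replace a pair?*

Our **main contributions** are:

1. We determine the minimax rate jointly in the sample sizes, the size of the cost class, the strength of dependence and the regularization (§3.1).
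2. We show that noisy marginals confine an EOT plan to a short list of candidates, for every cost (§3.2).
3. We show that likelihood maximization over this list attains the rate (§3.3).

**Notations.** $C$ denotes absolute constants that may change between occurrences, and $a\wedge b=\min(a,b)$. For an $N\times N$ array $a$, we write $\langle a\rangle=N^{-2}\sum_{ij}a_{ij}$ for its mean, $a_{i\cdot}$ for its row means and $a_{\cdot j}$ for its column means. Vectors are treated as arrays that are constant in the other index. Products and functions act entrywise. We put $H^2(a,b)=\langle(\sqrt a-\sqrt b)^2\rangle$. When $P=0$, we use $0/P=0$ and $a/P=\infty$ for $a>0$.

## 2. Background

### 2.1. Semi-supervised Domain Translation

Let $\pi^*$ be a distribution on a product $\mathcal X\times\mathcal Y$ of measurable spaces. We observe $x_1,\dots,x_Q\sim\pi_x^*$ and $y_1,\dots,y_R\sim\pi_y^*$. For $r\le P$, the pair $(x_r,y_r)$ has law $\pi^*$. The pairs and all remaining samples are mutually independent. Put $n=Q\wedge R\ge P$.

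### 2.2. Entropic Optimal Transport

We absorb the regularization $\varepsilon$ into the cost, so that $c$ stands for $c/\varepsilon$. An EOT plan has a density ratio of the form
$$p^*(x,y)=\frac{d\pi^*}{d(\pi_x^*\otimes\pi_y^*)}(x,y)=e^{f(x)+g(y)-c(x,y)}.\tag{1}$$

**Model.** Let $\mathcal C$ be a class of real measurable costs. The model $\mathcal M(\mathcal C,M)$ consists of all $\pi^*$ of the form (1), with $c\in\mathcal C$ and real measurable $f,g$, such that $p^*\le M$. Thus $\log M$ bounds the pointwise mutual information. For example, the bound holds automatically in classification with $M$ equiprobable labels. The marginals and potentials are otherwise unrestricted.

Let $L\in[1,\infty]$ bound $\|c\|_\infty$ on $\mathcal C$. For bounded ground costs, $L$ is of order $1/\varepsilon$. Let $\mathcal N(\zeta)$ be the smallest size of a $\zeta$-net of $\mathcal C$ in the supremum norm, with centers in $\mathcal C$.

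**Loss.** An arbitrary marginal cannot be learned in KL divergence, so we estimate the ratio $p^*$, which carries the dependence between the domains. With integrals against $\pi_x^*\otimes\pi_y^*$, put
$$\mathsf H^2(p^*,\hat p)=\int\big(\sqrt{p^*}-\sqrt{\hat p}\big)^2\ \le\ \mathsf D(p^*\|\hat p)=\int\Big(p^*\log\frac{p^*}{\hat p}-p^*+\hat p\Big).$$
Any model $\nu$ of the target marginal gives a translator $\hat\pi(dy|x)\propto\hat p(x,y)\nu(dy)$. If $\nu\le2\pi_y^*$, the two errors add (Appendix A.6):
$$\mathbb E_{x\sim\pi_x^*}\mathrm{KL}\big(\pi^*(\cdot|x)\,\|\,\hat\pi(\cdot|x)\big)\le3\,\mathsf D(p^*\|\hat p)+7\,\mathrm{KL}(\pi_y^*\|\nu).\tag{2}$$

## 3. The Value of Unpaired Data

We state the rate in §3.1, the structural theorem behind it in §3.2 and the estimator in §3.3. All proofs are in Appendix A.

### 3.1. Minimax Rate

Assume $16\le M\le n$, and define
$$\rho=\min\left\{\frac MP,\quad\Big(\frac{M^3}{P^2n}\Big)^{1/4},\quad(L\wedge M)\sqrt{\frac Mn}\right\}.\tag{3}$$

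**Theorem 3.1 (Upper bound).** *For every $\mathcal C$ and every $\zeta\ge0$ with $\mathcal N(\zeta)<\infty$, there is an estimator such that*
$$\sup_{\pi^*\in\mathcal M(\mathcal C,M)}\mathbb E\,\mathsf D(p^*\|\hat p)\le C\log^4n\left(\zeta^2+\frac{\log\mathcal N(\zeta)}P+\rho\right).$$

**Theorem 3.2 (Lower bound).**

**(a)** *If $L\ge C\log n$, there is a single cost $0\le c\le L$ on finite spaces such that every estimator satisfies*
$$\sup_{\pi^*\in\mathcal M(\{c\},M)}\mathbb E\,\mathsf H^2(p^*,\hat p)\ge\frac{1\wedge\rho}{C\log^5n}.$$
*This holds even if the marginal with the larger sample is known exactly. For $L=\infty$, the bound also holds for the squared Euclidean cost on $\mathbb R^{11}$.*

**(b)** *For every integer $d\ge1$, there is a class of $2^d$ costs bounded by $1$ for which the minimax $\mathsf H^2$ risk is at least $(1\wedge d/P)/C$, even if both marginals are known.*

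Hence, over classes of at most $2^d$ costs bounded by $L\ge C\log n$, the worst-case minimax risk in either loss is $1\wedge(d/P+\rho)$, up to logarithms.

### 3.2. Noisy Marginals Leave a Short List

On $N$ samples from each marginal, the matrix $p^*(x_i,y_j)$ has row and column means within about $\sqrt{M/N}$ of one. We count the essentially different matrices with this property.

Fix $c^0\in\mathbb R^{N\times N}$ and parameters
$$2\le M\le N,\qquad N^{-1/2}\le\eta\le1/8,\qquad0\le\zeta\le1/8.$$
Let $\mathcal F(c^0,\zeta,\eta)$ be the set of matrices $p_{ij}=e^{f_i+g_j-c_{ij}}$ such that
$$\|c-c^0\|_\infty\le\zeta,\qquad p\le M,\qquad|p_{i\cdot}-1|\le\eta,\quad|p_{\cdot j}-1|\le\eta\quad\text{for all }i,j.$$

**Theorem 3.3 (Covering approximate scalings).** *The set $\mathcal F(c^0,\zeta,\eta)$ can be covered by $J$ sets of squared $H$-diameter at most $C(\zeta^2+\Delta)$ in each of the following cases:*

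**(a)** $\log J\le Ck\log N$ *and* $\Delta=\eta(M/k+\log M)$, *for any integer* $1\le k\le N$;

**(b)** $J=1$ *and* $\Delta=\eta\min\{M,\,1+\|c^0\|_\infty\}$;

**(c)** $\log J\le CM\log^3N$ *and* $\Delta=\eta^2$.

Part (a) is the main step. We reveal the potential $f$ at $k$ random rows, called *anchors*. Since $p\le M$, these values give an upper bound on $g$, which we use as an obstacle in a partial transport problem. By symmetry, one more anchor would absorb mass of order $\eta/k$. A comparison principle converts this into an error of order $\eta M/k$.

Choosing among the candidates with the pairs costs about $k/P$. Balancing $k/P$ against $\eta M/k$, with $\eta\approx\sqrt{M/n}$, gives the middle term of (3).

### 3.3. Estimator

We define $\hat p(x,y)$ separately for each query $(x,y)$.

**Grid.** Let $m=\lfloor n/3\rfloor$ and $N=2m+1$. The rows are $x_1,\dots,x_{2m},x$. The columns are $y_1,\dots,y_m,y_{2m+1},\dots,y_{3m},y$. The grid contains $P'=P\wedge m$ pairs, and $P/4\le P'\le N/2$. Shuffle the rows and columns by independent uniform permutations. Write $(i_0,j_0)$ for the position of the query and $(i_r,j_r)$, $1\le r\le P'$, for those of the pairs.

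**List.** Set $\eta=C\sqrt{M\log N/N}$. Evaluate each cost of a minimal $\zeta$-net on the grid, and round to multiples of $1/N$ to obtain a matrix $c^0$. Cover $\mathcal F(c^0,\zeta+1/N,\eta)$ by part (c), (a) or (b) of Theorem 3.3, according as the first, second or third term of (3) is smallest. Pick one matrix from each set and add $1/N$ to its entries. If the resulting list is empty, use the all-ones matrix.

There are only countably many $c^0$, so these choices can be fixed in advance and the procedure is measurable.

**Training and inference.** Let $\hat q$ maximize
$$\sum_{r=1}^{P'}\log q_{i_rj_r}-P'\langle q\rangle\tag{4}$$
over the list, and output $\hat p(x,y)=\hat q_{i_0j_0}$.

## 4. Related Works

**Semi-supervised couplings.** The model and the question come from Persiianov et al. (2024), who prove universal approximation but no sample-size bounds. Bickel et al. (1991) and Liu et al. (2024) quantify the variance reduction from known marginals for linear functionals. Kim et al. (2026) project paired data onto empirical marginals. Their Wasserstein bound is a sum of a paired and an unpaired term. To our knowledge, none of this work gives a minimax trade-off between the two sample sizes for EOT.

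**Forward and inverse EOT.** Rigollet and Stromme (2022) obtain dimension-free forward rates with constants exponential in $1/\varepsilon$. Stromme (2023) obtains polynomial constants for Lipschitz costs. The closest minimax result is due to Leung et al. (2026), who treat the density ratio in Hellinger loss for known power costs on a cube, with no pairs. We follow them in adding the query to the sample and in approximating sparse plans by Gibbs matrices. Andrade et al. (2025) prove parameter recovery for inverse EOT through local curvature.

**Techniques.** The symmetry argument for anchors is backwards analysis (Seidel, 1993). Obstacles in partial transport appear in Caffarelli and McCann (2010). The $\|c^0\|_\infty$ bound in Theorem 3.3(b) is a standard monotonicity estimate, and our likelihood analysis adapts the usual Hellinger-affinity argument. Moment matching for the absolute value is due to Lepski et al. (1999) and Cai and Low (2011). The new ingredients are the cost-free covering theorem and the amplification of this nonsmooth functional along transport paths.

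## 5. Illustrations

**Exchange rate.** Up to logarithms, the worst-case number of pairs needed for risk $\delta$ is $d/\delta$ plus the following amount.

| Samples per marginal | Additional pairs |
|---|---|
| $n\lesssim M/\delta^2$ | $M/\delta$ |
| $M/\delta^2\lesssim n\lesssim(L\wedge M)^2M/\delta^2$ | $M^{3/2}/(\delta^2\sqrt n)$ |
| $n\gtrsim(L\wedge M)^2M/\delta^2$ | none |

In the first range, unpaired data do not improve the worst case. In the second, quadrupling them halves the additional pairs. In the third, pairs are needed only to learn the cost. Only the smaller of $Q$ and $R$ enters the rate.

**Neither source suffices alone.** Take a known cost, $L=\infty$, $P=M^{3/4}$ and $n=M^2$. With the unpaired samples alone, the worst-case risk is at least $1/\mathrm{polylog}(M)$, by Theorem 3.2 with no pairs. The same holds for the pairs alone, by Theorem 3.2 with both $n$ and the density bound equal to $P$. Together, the two sources give risk at most $CM^{-1/8}\log^4M$.

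**Consequence for EBiEOT.** When the cost is fixed, the paired term of the EBiEOT loss is constant. If its marginal terms use only the unmatched samples, it is subject to the lower bound for $P=0$, whatever the class of potentials. In the example above it is then suboptimal by a power of $M$.

## 6. Discussion

**Contributions & Potential impact.** The value of unpaired data for learning the dependence is controlled by an information bound, without dimension or smoothness assumptions. The estimator also suggests a design rule: match the empirical marginals only up to their sampling error, and let the pairs choose among the plans that remain.

**Limitations & Future Work.** Our estimator searches an exponentially large list and takes $M$ and $L$ as inputs. We do not know whether the middle rate in (3) is attainable in polynomial time. The bounds match only up to logarithms, and they are worst-case over costs, so particular costs may be easier.

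## References

- Andrade, F., Peyré, G., Poon, C. (2025). Learning from samples: inverse problems over measures. arXiv:2505.07124.
- Bickel, P., Ritov, Y., Wellner, J. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* 19.
- Bregman, L. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14.
- Caffarelli, L., McCann, R. (2010). Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171.
- Cai, T., Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Kim, J., Kim, Y.-H., Park, C. (2026). Extension of coupling via the projection of optimal transport. arXiv:2603.27535.
- Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
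- Leung, P. K., Okada, R., Wong, S. L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.
- Liu, L., Mehta, R., Pal, S., Harchaoui, Z. (2024). The benefits of balance: from information projections to variance reduction. arXiv:2408.15065.
- Persiianov, M., et al. (2024). Inverse entropic optimal transport solves semi-supervised learning via data likelihood maximization. arXiv:2410.02628.
- Pollack, R., Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.
- Rigollet, P., Stromme, A. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.
- Seidel, R. (1993). Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*.
- Stromme, A. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

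## Appendix A. Proofs

Besides textbook inequalities, we use two published results.

- **Bregman (1973).** A square $0$–$1$ matrix with row sums $d_i\ge1$ has permanent at most $\prod_i(d_i!)^{1/d_i}$.
- **Warren (1968); Pollack and Roy (1993).** Any $m$ real polynomials of degree at most two in $s$ variables realize at most $(Cm)^s$ sign vectors in $\{-,0,+\}^m$.

### A.1. Partial Transport with an Obstacle

Let $\mathcal P=\{q\ge0:\ q_{i\cdot}=1-\eta,\ q_{\cdot j}\le1+\eta\text{ for all }i,j\}$. The *slack* of $q\in\mathcal P$ is $s_j=1+\eta-q_{\cdot j}\ge0$, and $\langle s\rangle=2\eta$.

For a positive matrix $A$, let $\mathsf T(A)$ minimize $\langle q\log(q/A)\rangle$ over $\mathcal P$. The minimizer is unique by strict convexity, and it is positive because $\mathcal P$ contains a positive matrix. For a column-indexed vector $b$, the KKT conditions give
$$\mathsf T(Ae^b)_{ij}=A_{ij}e^{v_j-u_i},\qquad v\le b,\qquad v_j=b_j\ \text{ whenever }s_j>0.\tag{5}$$
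We call $b$ the *obstacle*.

We repeatedly use the following identity. If $q'_{ij}=q_{ij}e^{\beta_j-\alpha_i}$ for a positive matrix $q$, and $\psi$ is nondecreasing, then
$$\big\langle|q'-q|\,|\psi(\beta_j)-\psi(\alpha_i)|\big\rangle=\big\langle\psi(\beta_j)(q'-q)_{\cdot j}\big\rangle-\big\langle\psi(\alpha_i)(q'-q)_{i\cdot}\big\rangle.\tag{6}$$
Indeed, the two differences on the left never have opposite signs. If $q,q'\in\mathcal P$ have slacks $s,s'$, the right side equals $\langle\psi(\beta)(s-s')\rangle$.

**Lemma A.1 (Perturbation).** *If $\log(A'/A)_{ij}=a_i+b_j+\gamma_{ij}$ with $|b|\le B$ and $|\gamma|\le\zeta$, then $H^2(\mathsf TA,\mathsf TA')\le\zeta^2/4+2B\eta$.*

*Proof.* Let $q=\mathsf TA$, $q'=\mathsf TA'$ and $H=H(q,q')$. Add the two first-order optimality inequalities, and use $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$:
$$4H^2\le\langle(q'-q)\log(q'/q)\rangle\le\langle(q'-q)\log(A'/A)\rangle\le4B\eta+2\zeta H.$$
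In the last step the row terms cancel, $\langle|s-s'|\rangle\le4\eta$, and $\langle|q-q'|\rangle\le2H$. Finish with $2\zeta H\le2H^2+\zeta^2/2$. ∎

From now on $\mathcal F=\mathcal F(c^0,\zeta,\eta)$.

**Lemma A.2 (Comparison).** *Let $p\in\mathcal F$ and $0\le b'\le b$. Let $q=\mathsf T(pe^b)$ and $q'=\mathsf T(pe^{b'})$, with potentials and slacks as in (5). Then $u',v'\ge0$, and $s'_j\le s_j$ whenever $b'_j=b_j$.*

*Proof.* Apply (6) to $p,q'$ with $\psi=-\mathbf 1_{(-\infty,0)}$. If $v'_j<0$, then $s'_j=0$, so $q'_{\cdot j}\ge p_{\cdot j}$. Also $q'_{i\cdot}\le p_{i\cdot}$ for every $i$. The right side of (6) is therefore nonpositive. As all entries are positive, $\psi(v'_j)=\psi(u'_i)$ for all $i,j$. Some column has positive slack, and there $v'_j=b'_j\ge0$. Hence $u',v'\ge0$.

Next apply (6) to $q,q'$ with $\psi=\mathbf 1_{(0,\infty)}$. If $v'_j>v_j$, then $v_j<b_j$, so $s_j=0$. The right side is again nonpositive, so $\psi$ takes a single value on the entries of $u'-u$ and $v'-v$. Some column has $v_j=b_j\ge v'_j$. Hence $u'\le u$ and $v'\le v$.

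Finally, suppose $b'_j=b_j$ and $s'_j>0$. Then $v'_j=b_j\ge v_j$, so $q'_{ij}\ge q_{ij}$ for all $i$. Thus $s'_j\le s_j$. ∎

### A.2. Random Anchors

Fix $p\in\mathcal F$. For a row $a$, define the obstacle $b^a_j=\max\{0,-\log(4p_{aj})\}$.

**Proposition A.3 (Few anchors suffice).** *Let $a_1,\dots,a_k$ be independent uniform rows, $b=\min_lb^{a_l}$ and $q=\mathsf T(pe^b)$. Then*
$$\mathbb E\,H^2(p,q)\le C\eta(1+M/k).$$

*Proof.* Draw one more uniform row $a$. Put $b'=b\wedge b^a$ and $q'=\mathsf T(pe^{b'})$, with notation as in Lemma A.2.

**Step 1: the new anchor absorbs little mass.** Let $\phi=\langle s'\mathbf 1\{b'<b\}\rangle$. The slack $s'$ is symmetric in the $k+1$ anchors. The sets of columns on which a given anchor is the unique minimizer are disjoint. Therefore
$$\mathbb E\phi\le2\eta/(k+1).\tag{7}$$
By Lemma A.2,
$$\langle(s'-s)_+\rangle\le\phi,\qquad\langle p_{aj}s'_j\rangle\le M\phi+\langle p_{aj}s_j\rangle.\tag{8}$$
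Since $s$ does not depend on $a$, the last term has expectation at most $(1+\eta)2\eta\le3\eta$.

**Step 2: the old error near the new anchor is small.** Put $w_{aj}=p_{aj}\mathbf 1\{p_{aj}\ge1/4\}$. Let $\psi_a$ be the projection of $\mathbb R$ onto $[u_a-2,u_a+2]$, and define
$$\mathcal E_a=\big\langle w_{aj}\,|q-p|_{ij}\,|\psi_a(v_j)-\psi_a(u_i)|\big\rangle,$$
where the average is over $i,j$.

Fix a column with $w_{aj}>0$. There $b'_j=0$, so $v'_j=0$ and $q'_{ij}=p_{ij}e^{-u'_i}\le p_{ij}$. Moreover $(p-q')_{\cdot j}\le s'_j$. For a row $i$, write
$$z=v_j-u_i,\quad t=u'_i\ge0,\quad\theta=|\psi_a(v_j)-\psi_a(u_i)|,\quad\theta'=|\psi_a(v_j)-\psi_a(u_i-t)|.$$
We claim that
$$|e^z-1|\,\theta\le|e^z-e^{-t}|\,\theta'+9(1-e^{-t}).$$
For $z\ge0$, this follows from $\theta\le\theta'$ and $e^z-1\le e^z-e^{-t}$. For $z<0$, use $|e^z-1|\le1$, $\theta\le\theta'+(t\wedge4)$, $\theta'\le4$ and $t\wedge4\le5(1-e^{-t})$.

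Multiply the claim by $w_{aj}p_{ij}$ and average. Since $w_{aj}\le M$,
$$\mathcal E_a\le M\big\langle|q-q'|\,|\psi_a(v_j-v'_j)-\psi_a(u_i-u'_i)|\big\rangle+9\langle p_{aj}s'_j\rangle.$$
By (6), the first average equals $\langle\psi_a(v-v')(s'-s)\rangle$. This is at most $4\phi$ by (8), because $\langle s'-s\rangle=0$ and the range of $\psi_a$ has length $4$. Now (7) and (8) give
$$\mathbb E\,\mathcal E_a\le26\eta M/(k+1)+27\eta.\tag{9}$$

**Step 3: the local errors control the total error.** Fix the first $k$ anchors and a column $j$. Put
$$e_j=\frac1{N^2}\sum_{a,i}w_{aj}|q-p|_{ij}\,|\psi_a(v_j)-\psi_a(u_i)|,\qquad h_j=\frac1N\sum_i\big(\sqrt{q_{ij}}-\sqrt{p_{ij}}\big)^2\le3.$$
The weights $w_{aj}/N$ sum over $a$ to at least $1-\eta-1/4\ge1/2$. Hence one of the three sets
$$\{a:|u_a-v_j|\le1\},\qquad\{a:u_a>v_j+1\},\qquad\{a:u_a<v_j-1\}$$
has weight at least $1/6$.

Suppose it is the first. For $a$ in this set and every $i$, we have $|\psi_a(v_j)-\psi_a(u_i)|\ge1\wedge|v_j-u_i|$. Since
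$$(e^{z/2}-1)^2=|e^z-1|\tanh(|z|/4)\le|e^z-1|\,(1\wedge|z|),$$
we obtain $e_j\ge h_j/6$.

Suppose it is one of the other two. The pairs $(a,i)$ in that set with $|u_a-v_j|\le|u_i-v_j|$ have product weight at least $1/72$. For each such pair, $u_a$ lies between $v_j$ and $u_i$, so $|\psi_a(v_j)-\psi_a(u_i)|\ge1$. Also $|q-p|_{ij}\ge p_{ij}/2\ge w_{ij}/2$. Thus $e_j\ge1/144\ge h_j/432$.

Averaging over $j$ gives $H^2(p,q)\le432\,N^{-1}\sum_a\mathcal E_a$. Apply (9). ∎

### A.3. Proof of Theorem 3.3

Put $G=e^{-c^0}$. For fixed anchors $a_1,\dots,a_k$ and $t\in\mathbb R^k$, define
$$\bar b^{\,t}_j=\min_l\big(t_l+c^0_{a_lj}\big),\qquad q^t=\mathsf T\big(Ge^{\bar b^{\,t}}\big).$$
This family does not depend on $p$. Its parameter is unbounded, so we discretize the absorbed masses instead of $t$.

**Lemma A.4 (Encoding by absorbed mass).** *The family $\{q^t\}$ can be covered by $(N^2k)^k$ sets of squared $H$-diameter at most $1/N$. For $k=1$, it is a single matrix.*

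*Proof.* Assign each column $j$ to an index $l(j)$ attaining the minimum in $\bar b^{\,t}_j$. Set $\phi_l=\langle s_j\mathbf 1\{l(j)=l\}\rangle\in[0,1/4]$. Use primes for a second parameter $t'$.

By (5), $s_j>0$ implies $v'_j-v_j\le t'_{l(j)}-t_{l(j)}$. Similarly, $s'_j>0$ implies $v'_j-v_j\ge t'_{l'(j)}-t_{l'(j)}$.

Let $\psi(z)\in[0,2N]$ count the entries of $u'-u$ and $v'-v$ that are at most $z$. Distinct entries have $\psi$-values at least one apart, so (6) yields
$$\langle|q^t-q^{t'}|\rangle\le\langle\psi(v'-v)(s-s')\rangle\le\sum_l\psi(t'_l-t_l)(\phi_l-\phi'_l)\le2N\sum_l|\phi_l-\phi'_l|.$$
Partition each coordinate $\phi_l$ into intervals of length $1/(2N^2k)$, and use $H^2(q,q')\le\langle|q-q'|\rangle$. For $k=1$, we always have $\phi_1=2\eta$. ∎

**Part (a).** Given $p=e^{f_i+g_j-c_{ij}}\in\mathcal F$, choose anchors for which $q=\mathsf T(pe^b)$ satisfies the bound of Proposition A.3. Put $t_l=-f_{a_l}$.

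Then $t_l+c^0_{a_lj}-g_j$ is within $\zeta$ of $-\log p_{a_lj}$. Since $p\le M$, the latter is within $\log(4M)$ of $b^{a_l}_j$. Consequently
$$\log\frac{G_{ij}e^{\bar b^{\,t}_j}}{p_{ij}e^{b_j}}=-f_i+\big(\bar b^{\,t}_j-g_j-b_j\big)+(c-c^0)_{ij},$$
where the middle term has absolute value at most $\log(4M)+\zeta$. Lemma A.1 and the triangle inequality give
$$H^2(p,q^t)\le C\big(\zeta^2+\eta(M/k+\log M)\big).$$
Group the matrices $p$ by their anchors and by the set of Lemma A.4 that contains $q^t$. There are at most $N^k(N^2k)^k$ groups. They have the stated diameter because $1/N\le\eta$.

**Part (b).** Let $p,p'\in\mathcal F$. Adding the expectations in Proposition A.3 with $k=1$, we find one anchor that works for both matrices. By the argument for (a), both lie within squared distance $C(\zeta^2+\eta M)$ of the single matrix $q^t$.

For the other bound, put $B=1+\|c^0\|_\infty$ and normalize $\langle e^g\rangle=1$. The row constraints give $|f|\le B+1$, and the column constraints then give $|g|\le2B+2$. The same holds for $p'$. Hence
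$$4H^2(p,p')\le\langle(p-p')\log(p/p')\rangle\le CB\eta+C\zeta H(p,p'),$$
which proves the claim.

**Part (c).** Put $\eta'=\eta+2\zeta\le3/8$. Replacing $c$ by $c^0$ moves each $p\in\mathcal F$ by at most $\zeta$ in $H$. The result belongs to the set $\mathcal F'$ of matrices $G_{ij}e^{f_i+g_j}\le2M$ whose row and column means are within $\eta'$ of one. It suffices to cover $\mathcal F'$.

Let $C_0$ be a large constant and $k=\lceil C_0M\log N\rceil$. We show that any $\mathcal S\subset\mathcal F'$ of diameter at most $r$, where $r\ge C_0\eta'$, splits into $e^{Ck\log N}$ sets of diameter at most $r/2$. Starting from $r=2$ and iterating $O(\log N)$ times then proves (c).

Fix $p^0\in\mathcal S$. Given $p\in\mathcal S$, draw independent uniform rows $a_1,\dots,a_k$ and columns $b_1,\dots,b_k$. Put
$$S_j=\frac1k\sum_lp_{a_lj},\qquad T_i=\frac1k\sum_lp_{ib_l},$$
and define $S^0,T^0$ from $p^0$ with the same indices. By Bernstein's inequality, all these numbers lie in $[1/2,2]$ with probability at least $3/4$. Since $\langle(p-p^0)^2\rangle\le8Mr^2$, we also have
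$$\mathbb E\big\langle(S-S^0)^2+(T-T^0)^2\big\rangle\le8\eta'^2+16Mr^2/k.$$
By Markov's inequality, some choice of indices makes $\tilde p_{ij}=p_{ij}S^0_jT^0_i/(S_jT_i)$ satisfy
$$\tilde p\le32M,\qquad H^2(p,\tilde p)\le C(\eta'^2+Mr^2/k)\le r^2/64.$$

All but $2k$ of the potentials cancel in $\tilde p$. With $\alpha_l=e^{f_{a_l}}/k$ and $\beta_l=e^{g_{b_l}}/k$,
$$\tilde p_{ij}=\frac{G_{ij}S_j^0T_i^0}{\big(\sum_l\alpha_lG_{a_lj}\big)\big(\sum_l\beta_lG_{ib_l}\big)}.$$
For fixed indices, the array $\lfloor N\tilde p\rfloor$ is therefore determined by the signs of at most $32MN^3$ quadratic polynomials in $(\alpha,\beta)$. By Warren's bound, at most $N^{2k}(CMN^3)^{2k}$ arrays occur in total. Two matrices $p$ with the same array are at distance at most $r/8+N^{-1/2}+r/8\le r/2$. ∎

### A.4. Proof of Theorem 3.1

The list depends on the same points as the likelihood. The next lemma handles this dependence.

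**Lemma A.5 (Random partial matchings).** *Let $A\in[0,B]^{N\times N}$. Let $(i_r)_{r\le P'}$ and $(j_r)_{r\le P'}$ be independent uniform sequences of distinct indices. Then*
$$\mathbb E\prod_rA_{i_rj_r}\le\big(\langle A\rangle+B(3+2\log N)/N\big)^{P'}.$$

*Proof.* Condition on the rows, and put $d_i=\max\{1,\lceil NA_{i\cdot}/B\rceil\}$. Row $i$ is dominated by a convex combination of vectors $B\mathbf 1_S$ with $|S|=d_i$. By multilinearity, it suffices to treat such rows.

Complete the $P'$ indicator rows to a square matrix with rows of ones. The expected product of the indicators is its permanent divided by $N!$. Bregman's bound shows that the conditional expectation is at most
$$\prod_r\frac{B\,(d_{i_r}!)^{1/d_{i_r}}}{(N!)^{1/N}}.$$
We have $(N!)^{1/N}\ge N/e$ and $e(d!)^{1/d}\le d(ed)^{1/d}\le d+2\log(ed)$. So the $r$th factor is at most $A_{i_r\cdot}+B(3+2\log N)/N$. Average over the distinct rows using Maclaurin's inequality. ∎

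If $\eta>1/8$ or $\zeta>1/16$, take $\hat p=1$. Its loss is at most $\log M$, which suffices because $\rho\ge M/n$. Otherwise use the estimator of §3.3. The hypotheses of Theorem 3.3 then hold.

**Step 1: the list contains a good matrix.** Let $p$ be the matrix of $p^*$ on the shuffled grid. Given a row point, all but at most one of the entries of its row are independent, lie in $[0,M]$, and have mean one and variance at most $M$. The same holds for columns. By Bernstein's inequality, all row and column means are within $\eta$ of one with probability at least $1-N^{-2}$. On this event, $p$ belongs to one of the covered sets.

Put $\eta_0=\sqrt{M/n}$. When the second term of (3) is smallest, $\rho^2=M\eta_0/P$. Comparison with the other two terms gives $\eta_0\le\rho$ and $1\le P\rho\le M$, and we take $k=\lfloor P\rho\rfloor$.

Let $q^*$ be the list element closest to $p$. In each of the three cases, Theorem 3.3 gives a deterministic bound $J$ on the list size, with
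$$\log J\le\log\mathcal N(\zeta)+CP\rho\log^3n,\qquad\mathbb E H^2(p,q^*)\le C(\zeta^2+\rho\log^2n).\tag{10}$$
If $P=0$, the theorem is vacuous unless $\mathcal N(\zeta)=1$. In that case $\hat q=q^*$, and we skip Step 2.

**Step 2: the likelihood finds a good matrix.** Consider the law under which all grid points are independent. Under it, the positions are uniform and independent of the shuffled points. The true law has density $\prod_{r=1}^{P'}p_{i_rj_r}$ with respect to it.

Let $A\in(0,3M]^{N\times N}$ be any function of the shuffled points, and put $\vartheta=CM\log N/N$. Lemma A.5 and $x\le e^{x-1}$ give
$$\mathbb E\exp\Big(\sum_{r=1}^{P'}\log(A/p)_{i_rj_r}-P'(\langle A\rangle-1+\vartheta)\Big)\le1.\tag{11}$$
Also $\mathbb E\langle p\rangle\le1+M/N\le1+\vartheta$.

Write $\Lambda(q)=P'^{-1}\sum_r\log(q/p)_{i_rj_r}$. Apply (11) to $A=\sqrt{pq}$ for each list element $q$, sum over the list, and use Jensen's inequality. Since $2\langle\sqrt{pq}-p\rangle=\langle q-p\rangle-H^2(p,q)$,
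$$\mathbb E H^2(p,\hat q)\le\frac{2\log J}{P'}+4\vartheta+\mathbb E\big[\langle\hat q-p\rangle-\Lambda(\hat q)\big].$$
By (4), the last bracket does not decrease when $\hat q$ is replaced by $q^*$.

Put $\lambda=1/(2\log N)$. Since $q^*/p\ge N^{-2}$, we have $p(p/q^*)^\lambda\le eM$. Applying (11) and Jensen's inequality to this matrix gives
$$\mathbb E\big[\langle q^*-p\rangle-\Lambda(q^*)\big]\le\mathbb E\langle p\,\Phi(q^*/p)\rangle+\frac{2\vartheta}\lambda,\qquad\Phi(t)=\frac{t^{-\lambda}-1}\lambda+t-1.$$
For $t\ge N^{-2}$,
$$t-1-\log t\le\Phi(t)\le C\log N\,(\sqrt t-1)^2.\tag{12}$$
The first inequality is $e^x\ge1+x$. For the second, use Taylor's theorem on $[1/2,2]$, the bound $\Phi(t)\le t$ for $t\ge2$, and $\Phi(t)\le(e-1)/\lambda$ for $t\le1/2$.

Combining these estimates with (10),
$$\mathbb E H^2(p,\hat q)\le C\log^3n\,\big(\zeta^2+\log\mathcal N(\zeta)/P+\rho\big).\tag{13}$$

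**Step 3: from the grid to the query.** Draw the query from $\pi_x^*\otimes\pi_y^*$. Condition on the shuffled points and the positions of the pairs, which together determine $\hat q$. The query position is then uniform on $(N-P')^2\ge N^2/4$ cells. By (12),
$$\mathbb E\,\mathsf D(p^*\|\hat p)\le4\,\mathbb E\langle p\log(p/\hat q)-p+\hat q\rangle\le C\log N\ \mathbb E H^2(p,\hat q).$$
Now apply (13), or (10) when $P=0$. ∎

### A.5. Proof of Theorem 3.2

For part (a), we build blocks in which many small marginal surpluses are collected and sent along one long path. The flow on the path is essentially a sum of positive parts, which is hard to estimate from marginal samples.

The model and $\mathsf H^2$ are symmetric in $x$ and $y$, so assume $Q=n$. The target marginal will be fixed. Replace $\rho$ by $1\wedge\rho$, and put $\eta_0=\sqrt{M/n}$.

**Parameters.** Choose a small absolute constant $\kappa$, and then a large absolute constant $A$. Set
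$$\gamma=n^{-A},\quad\Gamma=(A+1)\log n,\quad K=\lceil\log M\rceil,\quad\ell=\max\Big\{4,\Big\lfloor\frac\rho{5\Gamma\eta_0}\Big\rfloor\Big\},\quad\tau=\frac{\kappa\rho}{\Gamma\ell}.$$
For $L\ge20\Gamma$, definition (3) implies
$$\ell\le M/4,\quad5\ell\Gamma\le L,\quad\tau\le10\kappa\eta_0,\quad\ell\tau\le\kappa,\quad P\ell^2\tau\le4\kappa M.\tag{14}$$
The last inequality uses $P\rho\le M$ and $P\rho^2\le M\eta_0$. Since $\rho\ge M/n$, we also have $\tau/(8K)\ge\gamma$ for large $A$.

**Two priors.** For $\omega\in\{0,1\}$, let $\xi=\tau(B-K)/K$, where $B\sim\mathrm{Bin}(2K,1/2)$ is conditioned to have parity $\omega$. Both laws are symmetric and supported on $[-\tau,\tau]$. Their moments agree below order $2K$, because the $2K$th finite difference annihilates polynomials of lower degree.

Put $F_\omega=\ell\,\mathbb E_\omega\xi_+=\ell\,\mathbb E_\omega\xi_-$. The second difference of $(b-K)_+$ is $\mathbf 1\{b=K-1\}$, so
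$$\Big|\sum_b(-1)^b\binom{2K}b(b-K)_+\Big|=\binom{2K-2}{K-1}\ge\frac{4^{K-1}}{2K-1}.$$
Also $\Pr_\omega(\xi=0)\le3/4$. Hence
$$|F_0-F_1|\ge\frac{\ell\tau}{4K^2},\qquad\frac{\ell\tau}{8K}\le F_\omega\le\ell\tau.\tag{15}$$

**Sparse plans.** Let $\mathcal X=\mathcal Y$ consist of $k=\lfloor M/(4\ell)\rfloor$ blocks. Each block has *path nodes* $0,\dots,\ell$ and $\ell$ further *side nodes*, indexed by $j$. The path nodes $0$ and $\ell$ have weight $m_v=\ell$, and all other nodes have weight $m_v=1$. The total weight is $Z=k(4\ell-1)\in[M/4,M]$.

Independently in each block, draw a uniform bit $\omega$ and then independent $\xi_j$ from the corresponding prior. Define
$$w_{v-1,v}=F_\omega\quad(1\le v\le\ell),\qquad w_{j,0}=(\xi_j)_+,\qquad w_{\ell,j}=(\xi_j)_-.$$
All other off-diagonal entries vanish. Choose the diagonal so that column $v$ sums to $m_v$. Then $w_{vv}\in[1/2,n]$, and the nonzero off-diagonal entries lie in $[\gamma,1/2]$.

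The row sums are $1+\xi_j$ at side nodes and $1$ at interior path nodes. At the two ends they are
$$\ell+F_\omega-\sum_j(\xi_j)_+\qquad\text{and}\qquad\ell-F_\omega+\sum_j(\xi_j)_-.\tag{16}$$

**One cost for all these plans.** Set $c=0$ on the diagonal and on the arcs $(v-1,v)$. Set $c=2\ell\Gamma$ on the arcs $(j,0)$ and $(\ell,j)$ within a block. Give all other entries any fixed values at least $5\ell\Gamma$. Taking them equal to $5\ell\Gamma$ gives $0\le c\le L$.

Consider $w'_{uv}=w_{vv}e^{h_u-h_v-c_{uv}}$. In each block take $h_0=0$ and $h_v-h_{v-1}=\log(w_{vv}/F_\omega)\in[0,\Gamma]$. This matches $w$ on the diagonal and on the path.

For a side node $j$, the ratios $w'_{j,0}/w_{00}$ and $w'_{\ell,j}/w_{jj}$ have product at most $e^{-3\ell\Gamma}$. If $\xi_j\ne0$, choose $h_j$ to match the nonzero arc. Its ratio lies in $[e^{-\Gamma},1]$, so the other ratio is at most $e^{-\Gamma}$. If $\xi_j=0$, take $h_j=0$, which makes both ratios at most $e^{-\Gamma}$.

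In all cases $|h|\le2\ell\Gamma$. Thus $w'=w$ on the support of $w$, and $w'\le ne^{-\Gamma}=\gamma$ elsewhere.

Rescale the columns of $w'$ to have sums $m_v/Z$, and call the result $\pi^*$. It has the form (1) and a fixed target marginal, and $p^*\le Z\le M$. It is within $n\gamma$ of $w/Z$ in total variation.

**The bits cannot be recovered.** Unmatched target samples carry no information. First give the learner $\mathrm{Poi}(P)$ pairs and $\mathrm{Poi}(n)$ additional source samples from $w/Z$. The counts in different blocks are independent, so it suffices to examine one block. Put $\lambda=n/Z$. By (14), $\lambda\tau^2\le400\kappa^2$. We bound three contributions to the total variation.

- *Pairs.* Replacing the pair intensities by those of the diagonal matrix $(m_v)$ changes the law by at most the $\ell_1$ distance of the intensities. This is at most $4\ell^2\tau P/Z\le64\kappa$.
- *End nodes.* Each sum in (16) has mean $\ell$ and variance at most $\ell\tau^2$. We have $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|a-b|/\sqrt b$. So replacing both sums by $\ell$ changes the law by at most $2\tau\sqrt\lambda\le40\kappa$.
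- *Side nodes.* After these replacements, only the independent counts $\mathrm{Poi}(\lambda(1+\xi_j))$ depend on $\omega$. Their likelihood ratios against $\mathrm{Poi}(\lambda)$ have inner products $e^{\lambda\xi\xi'}$. The squared $L^2$ distance between the two mixtures is therefore
$$\sum_{r\ge2K}\frac{\lambda^r}{r!}\big(\mathbb E_0\xi^r-\mathbb E_1\xi^r\big)^2\le4e(\lambda\tau^2)^{2K}.$$
  Since $\ell\le e^K$, the side nodes contribute at most $2(e\lambda\tau^2)^K$ in total.

For small $\kappa$, the laws of the data given $\omega=0$ and $\omega=1$ are thus within $1/16$ in total variation.

Both Poisson sample sizes reach their means with probability at least $1/4$, independently of the parameters and the sample values. So the distance for fixed sample sizes $P,n$ is at most $1/4$. Passing from $w/Z$ to $\pi^*$ adds at most $4n^2\gamma\le1/4$. Every estimator of a block's bit therefore errs with probability at least $1/4$.

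**From bits to risk.** There are $k(\ell-2)\ge Z/8$ arcs $(v-1,v)$ with $2\le v\le\ell-1$. Each has product-marginal mass at least $1/(2Z^2)$, and on it $p^*=ZF_\omega(1+O(n\gamma))$. By (15),
$$\big|\sqrt{ZF_0}-\sqrt{ZF_1}\big|\ge\sqrt{Z\ell\tau}/(8K^2).$$
On each arc, estimate $\omega$ by rounding $\sqrt{\hat p}$ to the nearer of these two values. For large $A$, an error contributes at least $\ell\tau/(CZK^4)$ to $\mathsf H^2$. Summing over the arcs, the Bayes risk is at least
$$\frac{\ell\tau}{CK^4}\ge\frac\rho{C\log^5n}.$$

**Quadratic cost.** When $L=\infty$, put $D=5\ell\Gamma$. Between blocks $b,b'$, choose the cost $D(b-b')^2$ plus the following term:

| Row node | Column node | Term |
|---|---|---|
| path $u$ | path $v$ | $D(v-u)(v-u-1)$ |
| side $j$ | side $j'$ | $D(j-j')^2$ |
| side $j$ | path $v$ | $2\ell\Gamma+Dv$ |
| path $u$ | side $j$ | $2\ell\Gamma+D(\ell-u)$ |

This cost meets the requirements above. It has distinct rows, distinct columns and rank at most $3+3+3+1+1=11$. So $c_{uv}=-2x_u^\top y_v$ for distinct points $x_u$ and distinct points $y_v$ in $\mathbb R^{11}$. Its difference from $\|x_u-y_v\|^2$ is absorbed by the potentials. This completes part (a).

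**Part (b).** Take $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$ and $\mathcal Y=\{\pm1\}$, with uniform marginals. For $\omega\in\{\pm1\}^d$, put
$$p^*((i,s),y)=1+\theta\omega_isy,\qquad c=-\log p^*,\qquad\theta^2=(1\wedge d/P)/16.$$
Flipping one bit changes the law of the data by at most $3P\theta^2/d\le3/16$ in KL divergence. By Pinsker's inequality, every estimator of that bit errs with probability at least $1/4$ under the uniform prior.

Estimate $\omega_i$ by the sign of $\hat p((i,1),1)-1$. Each error contributes at least $\theta^2/(Cd)$ to $\mathsf H^2$. Summing over $i$ proves the claim. ∎

### A.6. Proof of Inequality (2)

Let $w=d\nu/d\pi_y^*\le2$. Normalizing $\hat pw$ for each $x$ can only decrease $\mathsf D$. So the left side of (2) is at most
$$\mathsf D(p^*\|\hat pw)=\mathsf D(p^*\|\hat p)+\mathrm{KL}(\pi_y^*\|\nu)+\int(\hat p-p^*)(w-1).$$
Write $\hat p-p^*=h^2+2h\sqrt{p^*}$ with $h=\sqrt{\hat p}-\sqrt{p^*}$. Since $|w-1|\le1$, the last integral is at most $2\mathsf H^2+\int(w-1)^2d\pi_y^*$. Finally, $\mathsf H^2\le\mathsf D$ and
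$$\int(w-1)^2d\pi_y^*\le6\int(\sqrt w-1)^2d\pi_y^*\le6\,\mathrm{KL}(\pi_y^*\|\nu).\qquad∎$$
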